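# AGBO: Near-Optimal Transient Complexity in Decentralized Bilevel Optimization under Locally Bounded Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The transient complexity of a decentralized method is the number of iterations it needs before its $n$ agents deliver a linear speedup. We determine it, up to logarithms, for smooth stochastic bilevel problems with a strongly convex lower level and a fixed set of Byzantine agents. Let $\gamma$ be the spectral gap of the honest network. Let $\delta$ bound both the Byzantine fraction and the Byzantine weight at each honest agent, and assume $\delta\le c\gamma$ for a small constant $c$. Our algorithm AGBO draws at most one sample and sends at most one model-sized vector per link in each iteration. Given a public coin, its transient complexity for the expected hypergradient norm is $\tilde O(n/\gamma)$. Heterogeneity $\zeta$ enters only through a squared asymptotic error $O(\delta\zeta^2/\gamma)$. The variant AGBO-E uses neither shared randomness nor cryptography, and has the same transient complexity with probability $0.99$ when $\delta\le c\gamma/\log^4 n$. Zero-respecting methods need $\Omega(n/\gamma)$ iterations on some networks, even with identical data and no attack.

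## 1 Introduction

In decentralized bilevel optimization, $n$ agents communicate over a graph. The honest agents form an unknown set $\mathcal H$ of size $n_h$, and they seek a stationary point of

$$\Phi(x)=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x)=\arg\min_y\frac1{n_h}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

The other agents are Byzantine and send arbitrary messages.

Anonymous (2027) introduced this problem and asked how topology, heterogeneity and the Byzantine fraction jointly determine the transient complexity. Their bounds contain the terms $n^3\zeta^4/\gamma^4$ and $\delta^2n^3/\gamma^4$. Without attacks, single-level methods need only $\tilde O(n/\gamma)$ iterations (Lu & De Sa, 2021).

Three obstacles separate these bounds. *First*, attackers can hide a bias inside the sampling noise. A method that uses a robust aggregator as a black box must therefore pay $\sigma\sqrt{\delta/K}$ after $K$ iterations (Shi et al., 2025), and this term does not improve with $n$. *Second*, an agent in a sparse network sees only mixtures of the other agents' gradients, so it cannot compare their histories as a server could. *Third*, any defense must work inside accelerated gossip, which amplifies perturbations.

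Our contributions are summarized in Table 1.

- We construct an accelerated gossip protocol whose trust weights are learned locally and whose network-wide error obeys a regret bound. Rare random audits supply the feedback.
- For $\delta\le c\gamma$, a public coin and the assumptions of Section 4.1, we prove transient complexity $\tilde O(n/\gamma)$, uniformly in the heterogeneity (Theorem 1).
- For $\delta\le c\gamma/\log^4n$, the agents can build the coin themselves within the same number of iterations, with probability $0.99$ (Theorem 2).
- We give a lower bound for zero-respecting methods that matches up to logarithms (Theorem 3).

**Table 1.** Guarantees for decentralized nonconvex problems.

| Method | Bilevel | Byzantine | Asymptotic error | Transient complexity |
|---|---|---|---|---|
| DeTAG (Lu & De Sa, 2021) | no | no | 0 | $\tilde O(n/\gamma)$ |
| SPARKLE (Zhu et al., 2024) | yes | no | 0 | $n^3/\gamma^2$ |
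| ClippedGossip (He et al., 2022) | no | yes | $\delta\zeta^2/\gamma^2$ | $\delta$ stays in the leading term |
| SLBRD-M, as stated† | yes | yes | $\delta\zeta^2$ | $n^2/\gamma+n^3(\zeta^4+\delta^2)/\gamma^4$ |
| **AGBO** (public coin, $\delta\le c\gamma$) | yes | yes | $\delta\zeta^2/\gamma$ | $\tilde O(n/\gamma)$ |
| **AGBO-E** ($\delta\le c\gamma/\log^4n$, prob. 0.99) | yes | yes | $\delta\zeta^2/\gamma$ | $\tilde O(n/\gamma)$ |

Our rows bound $(\mathbb E\|\nabla\Phi\|)^2$, which is a weaker criterion than $\mathbb E\|\nabla\Phi\|^2$. †Inequality (162) of Anonymous (2027) contains a term $\eta_x\sigma^2$ without the factor $1/n_h$, so it does not give the stated speedup. The constant in its asymptotic error also contains $\gamma^{-2}$. We do not use that analysis.

### 1.1 Related Work

**Decentralized bilevel optimization.** We use the search directions of Dagréou et al. (2022), whose decentralized transient complexity was studied by Zhu et al. (2024). Batching combined with accelerated gossip (Liu & Morse, 2011) is near-optimal for single-level problems without attacks (Lu & De Sa, 2021). Tyurin & Richtárik (2024) proved decentralized lower bounds for identical data. Theorem 3 is a short argument of the same kind.

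**Byzantine-resilient optimization.** The rates of Karimireddy et al. (2021) and He et al. (2022) keep $\delta$ in the leading term. Gaucher et al. (2025) analyze robust sums of differences, a viewpoint we adopt, and show that robust averaging requires $\delta=O(\gamma)$ in general. Zhang et al. (2026) obtain linear speedup for identical data when a one-time test can identify the attackers. Closest in spirit is online robust mean estimation (Kane et al., 2024), where a server that sees every history limits the attackers' total influence over time.

Several ingredients come from other work. The weight update follows second-order multiplicative weights (Cesa-Bianchi et al., 2007), and Hopkins et al. (2020) connect robust estimation with regret. Dorfman et al. (2024) use multilevel batches to reduce Byzantine bias at a server. Gorbunov et al. (2022) use random recomputation on public data. Augustine et al. (2025) cap random-walk traffic on links to reach agreement in sparse networks, as our election does.

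## 2 Preliminaries

**Problem statement.** Agents are indexed by $[n]$, and each knows its index and its own edge weights. The parameters $n,\delta,\gamma,\sigma,\zeta$ and the problem constants of Section 4.1 are known. The graph is not. In one synchronous *iteration*, an agent may draw one sample and send $d_x+2d_y$ real numbers to each neighbor, where $d_x,d_y$ are the dimensions of $x,y$.

The Byzantine set $\mathcal B=[n]\setminus\mathcal H$ is fixed in advance. Its members collude and see everything that has happened, including current honest messages, but they cannot see future randomness. A missing message is read as zero.

**Assumption 1 (Network).** *The edge weights $w_{ij}=w_{ji}\ge0$, $i\ne j$, satisfy $\sum_jw_{ij}\le1$ and $\sum_{j\in\mathcal B}w_{ij}\le\delta$ for every $i\in\mathcal H$. Also $|\mathcal B|\le\delta n$. Let $W$ be the stochastic matrix on $\mathcal H$ with off-diagonal entries $w_{ij}$. Let $\lambda$ be its second-largest eigenvalue magnitude, and $\gamma=1-\lambda$. We assume $0<\delta\le2^{-15}\gamma$.*

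We write $\kappa=4\delta/\gamma$, so $\kappa\le2^{-13}$. The numerical constant is not optimized.

**Robust decentralized learning.** The error of an algorithm is

$$\mathcal E=\big(\mathbb E\|\nabla\Phi(\hat x)\|\big)^2,$$

where $\hat x$ is the output of a uniformly random honest agent. Lu & De Sa (2021) and Shi et al. (2025) also use the expected norm.

Treat $\sigma>0$ as a constant. The *transient complexity* is the value of $K$ beyond which $O(K)$ expected iterations give $\mathcal E=O(\sigma/\sqrt{n_hK}+\kappa\zeta^2)$ for every $\zeta\ge0$.

A *public coin* (Rabin, 1983) produces fresh random bits that all agents, including the attackers, see when they are tossed.

## 3 Methodology

### 3.1 Hypergradient Estimation

For $\omega=(x,y,z)$, define

$$D_i(\omega)=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla_yf_i+\nabla^2_{yy}g_i\,z\big).$$

Let $D=(D_x,D_y,D_z)$ be the honest average. A *sample* is a stochastic evaluation of $D_i$. If $z^\star(x)$ solves $D_z(x,y^\star(x),z)=0$, then $D(x,y^\star,z^\star)=(\nabla\Phi(x),0,0)$.

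Let $\psi(v)=v/\max\{1,\|v\|\}$. Given an estimate $c=(c_x,c_y,c_z)$ of $D(\omega)$, an agent moves to

$$U(\omega,c)=\Big(x-\eta\varepsilon\,\psi(c_x/\varepsilon),\ \ y-\eta c_y,\ \ \rho\,\psi\big((z-\eta c_z)/\rho\big)\Big).$$

### 3.2 The Proposed Algorithm

**Trust-weighted summation.** A rule $\mathrm{TS}(\alpha)$ at agent $i$ stores one number $\tilde\theta_j$ per neighbor, initially $1$. Given vectors $h_j$, it returns $\sum_jw_{ij}\theta_jh_j$, where

$$\theta_j=\min\{1,\ \pi\,\tilde\theta_j\,e^{-2\alpha^2\|h_j\|^2}\}$$

and $\pi\ge1$ is the least number for which $\sum_jw_{ij}(1-\theta_j)\le\delta$. Before its next call, the rule receives a *feedback* vector $u$ with $\|u\|\le1$. It then sets

$$\tilde\theta_j\leftarrow\theta_j(1-\ell_j+\ell_j^2),\qquad \ell_j=\alpha\langle u,h_j\rangle .$$

**Gossip.** Put $a=\sqrt\gamma/2$ and $q=\sqrt{1-a}$. In an instance of $\mathrm{Gossip}(\alpha)$, each agent owns $R$ rules $\mathrm{TS}_r=\mathrm{TS}(\alpha q^{-r})$, $0\le r<R$. Their states persist between calls. On input $X_i$, the agent sets $c_i^0=X_i$ and $v_i^0=aX_i$. In round $r$ it sends $v_i^r$ to its neighbors and computes

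$$c_i^{r+1}=c_i^r+\tfrac1a\,\mathrm{TS}_r\big(\{v_j^r-v_i^r\}_j\big),\qquad v_i^{r+1}=(1-a)v_i^r+ac_i^{r+1}.\tag{2}$$

The output is $c_i^R$. The agent later passes one feedback vector $u_i$ to all $R$ rules.

**Audits.** The ideal feedback would be the direction of the estimation error, which no agent knows. The agents therefore occasionally repeat an estimate with doubled batches, and use the differences between consecutive estimates. Each estimate is fixed before the coin decides whether it will be checked.

**Algorithm 1: AGBO (Audited Gossip for Bilevel Optimization), at agent $i$**

Start from a common $\omega^0$ with $\|z^0\|\le\rho$. Create instances $G_{s,k}=\mathrm{Gossip}(\alpha_k)$ for $1\le s\le S$ and $0\le k\le J$. Split the steps $t=0,\dots,T-1$ into blocks of length $S$, and let $s(t)$ be the position of $t$ in its block. For each block:

1. *Descend.* For each $t$ in order, average $m$ fresh samples at $\omega_i^t$. Apply $G_{s(t),0}$ to obtain $c_i^{t,0}$, and set $\omega_i^{t+1}=U(\omega_i^t,c_i^{t,0})$.
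2. *Audit.* For $k=1,\dots,J$, toss a public coin with heads probability $1/(2J)$ if $k=1$ and $1/2$ otherwise. On tails, end the audit. On heads, for each $t$ in the block, average $2^km$ fresh samples at $\omega_i^t$ and apply $G_{s(t),k}$ to obtain $c_i^{t,k}$.
3. *Learn.* Let $N\ge0$ be the last level executed. For each $t$, put $d_i^k=\psi\big(J(c_i^{t,k-1}-c_i^{t,k})/\varepsilon\big)$ for $1\le k\le N$, and $d_i^0=d_i^{N+1}=0$. For $0\le k\le N$, give $G_{s(t),k}$ the feedback $u_i^k=(2d_i^{k+1}-d_i^k)/3$.

Output $x_i^t$ for a uniformly random $t<T$.

The variant **AGBO-E** first elects a leader by the protocol of Appendix C. The leader then tosses the coins and broadcasts them.

## 4 Theoretical Analysis

### 4.1 Assumptions

We use the assumptions of Anonymous (2027) on the objectives, for all $i\in\mathcal H$, and we assume $\inf\Phi>-\infty$.

**Assumption 2 (Smoothness).** *$\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with constants $L_{\nabla f},L_{\nabla g},L_{\nabla^2g}$, and $\|\nabla_yf_i(x,y^\star(x))\|\le L_f$.*

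**Assumption 3 (Strong convexity).** *Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex.*

**Assumption 4 (Noise).** *The first- and second-order oracles are unbiased, have variance at most $\sigma^2$, and use independent samples.*

**Assumption 5 (Heterogeneity).** *At every $(x,y)$, the mean squared deviation from the honest average is at most $\zeta_f^2$ for each of $\nabla_xf_i,\nabla_yf_i$. It is at most $\zeta_g^2$ for each of $\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$. Put $\zeta^2=\zeta_f^2+\zeta_g^2$.*

The symbols $O$ and $\lesssim$ hide only *problem constants*: those of Assumptions 2–3, the gap $\Phi(x^0)-\inf\Phi$, and $\|y^0-y^\star(x^0)\|$. The symbol $\tilde O$ also hides powers of $\log(n/\delta)$.

### 4.2 Convergence Results

Given integers $K,S\ge1$ and a large enough problem constant $C_0$, set

$$\Lambda=\log\frac{nK}\delta,\quad R=1+\Big\lceil\frac{C_0\Lambda}{\sqrt\gamma}\Big\rceil,\quad m=\max\Big\{R,\Big\lceil\sigma\sqrt{K/n}\Big\rceil\Big\},\quad T=S\Big\lfloor\frac K{Sm}\Big\rfloor,$$

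$$\varepsilon^2=\frac1T+\kappa\zeta^2+\frac{\kappa S\sigma^2\Lambda^3}K,\quad \alpha_k=\frac\kappa\varepsilon2^{k-J},\quad\eta=\frac1{L_{\nabla g}},\quad\rho=\frac{L_f}{\mu_g}.$$

Here $J$ is the largest integer with $J^22^J\le T/S$.

**Theorem 1 (Convergence of AGBO).** *Suppose Assumptions 1–5 hold, a public coin is available, and $K\ge2Sm$. Against every attack, Algorithm 1 uses at most $4K$ iterations in expectation and satisfies*

$$\mathcal E\lesssim\underbrace{\frac\sigma{\sqrt{n_hK}}}_{\text{linear speedup}}+\underbrace{\frac\Lambda{\sqrt\gamma\,K}}_{\text{topology}}+\underbrace{\frac{\delta S\sigma^2\Lambda^3}{\gamma K}}_{\text{cost of learning trust}}+\underbrace{\frac{\delta\zeta^2}\gamma}_{\text{asymptotic error}}.\tag{3}$$

**Remark 1.** The leading term contains neither $\delta$ nor $\gamma$. This is consistent with the lower bound of Shi et al. (2025), because our summation rule has memory and receives feedback. For constant $\gamma$, the asymptotic error has the unavoidable order $\delta\zeta^2$ (Karimireddy et al., 2022).

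**Theorem 2 (Convergence of AGBO-E).** *Suppose Assumptions 1–5 hold, $S=\lceil\gamma^{-1/2}\rceil$ and $K\ge2Sm$. AGBO-E uses only private randomness. Its election takes $O(n\Lambda^2/\gamma)$ iterations and succeeds with probability at least $1-n^{-10}-C\delta\log^4n/\gamma$, where $C$ is absolute. Conditionally on success, the rest of the run takes $O(K)$ expected iterations and satisfies (3).*

**Corollary 1 (Transient time).** *Under Assumptions 1–5, AGBO with a public coin and $S=1$ has transient complexity $\tilde O(n/\gamma)$. So does AGBO-E, conditionally on a successful election.*

*Proof.* The first term of (3) dominates the next two once $K\gtrsim n\Lambda^2/(\gamma\sigma^2)+n\kappa^2S^2\sigma^2\Lambda^6$. In both cases $S^2\le4/\gamma$. A budget $K=\tilde O(n/\gamma)$ also covers the election and the condition $K\ge2Sm$. ∎

An algorithm is *zero-respecting* if it starts at $x=0$ and obeys the following rule. A coordinate of $x$ may be nonzero in an agent's query or output only if it was nonzero in an earlier sample that could have reached that agent.

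**Theorem 3 (Lower bound).** *Let $M\ge4$ divide $n$. There is a network of $n$ honest agents with $\gamma=\sin^2(\pi/M)$ and the following property. For each $K\ge M$, there is an instance with $\sigma=1$, $\zeta=0$ and absolute problem constants on which every zero-respecting algorithm with at most $K$ expected iterations has*

$$\mathcal E\gtrsim\frac1{\sqrt{nK}}\Big(\frac n{\gamma K}\Big)^{1/6}.$$

**Remark 2.** Linear speedup on these networks requires $K=\Omega(n/\gamma)$. Under the conditions of Corollary 1, attacks and heterogeneity therefore cost at most logarithmic factors in the worst-case transient complexity.

## 5 Conclusion

Locally learned trust and rare audits recover the attack-free transient complexity on sparse networks, up to logarithms. Our guarantees concern the expected hypergradient norm, a fixed Byzantine set and a small constant in $\delta\le c\gamma$. We have not run experiments. We leave open the mean squared norm, and whether the factor $\log^4n$ is needed without a public coin.

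# Appendix

## A Notations and Technical Lemmas

For a family $v=(v_i)_{i\in\mathcal H}$, write $\bar v$ for its mean and $v_\perp=(v_i-\bar v)_i$. For families we use $\langle u,v\rangle=n_h^{-1}\sum_i\langle u_i,v_i\rangle$ and $|v|^2=\langle v,v\rangle$.

The Laplacian $\mathbf L=I-W$ vanishes on constants, and its other eigenvalues lie in $[\gamma,2]$. The map $\psi$ is 1-Lipschitz, and

$$\langle\psi(v/r),v\rangle\ge\|v\|-r\qquad(r>0).\tag{4}$$

**Lemma 1** (Chen et al., 2024, Lemma B.2)**.** *Under Assumptions 2–3, the maps $\nabla\Phi$, $y^\star$ and $z^\star$ are $O(1)$-Lipschitz, and $\|z^\star\|\le\rho$.*

On the set $\{\|z\|\le\rho\}$, the assumptions directly give three further facts. Each $D_i$ is $O(1)$-Lipschitz, a sample has variance $O(\sigma^2)$, and $n_h^{-1}\sum_i\|D_i-D\|^2\lesssim\zeta^2$.

## B Convergence Analysis: Proof of Theorem 1

### B.1 Proof Outline

We control the error at one agent, then in one gossip instance, and then across audit levels. The first two bounds hold on every sample path.

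**Aggregation error.** The error of one call of $\mathrm{TS}(\alpha)$ at an honest agent $i$ is $\xi=\sum_jw_{ij}\theta_jh_j-\sum_{j\in\mathcal H}w_{ij}h_j$.

**Lemma 2.** *With sums over any initial sequence of calls,*

$$\sum\Big(\langle u,\xi\rangle+\frac\alpha{2\delta}\|\xi\|^2\Big)\le\frac\delta\alpha+4\alpha\sum\sum_{j\in\mathcal H}w_{ij}\|h_j\|^2.$$

**Gossip error.** The network obeys an inequality of the same form, with $\kappa$ in place of $\delta$. Put $\beta^2=48a^{-3}q^{R-1}$.

**Lemma 3.** *Consider a call of $\mathrm{Gossip}(\alpha)$ with honest inputs $X$ and outputs $c$, and let $V=|X_\perp|^2$. There are a family $b$ and a number $\Gamma\ge|b|^2$ such that*

$$\bar c=\bar X+\bar b,\qquad|c_\perp|^2\le\beta^2(V+\Gamma).\tag{5}$$

*With sums over the first $t\ge1$ calls,*

$$\sum\Big(\langle u,b\rangle+\frac{\alpha\Gamma}{8\kappa}\Big)\le\frac{2\kappa}\alpha+128\alpha\sum V,\tag{6}$$

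$$\sum\Gamma\le96t(\kappa/\alpha)^2+\tfrac14\sum V.\tag{7}$$

**Estimation error.** Let $\mu^t=(D_i(\omega_i^t))_i$ and $T'=T/S$.

**Lemma 4.** *Suppose $\beta\le\kappa/(2T')$. For each position $s$, with averages over the $T'$ steps in that position,*

$$\operatorname{avg}\mathbb E\|\bar c^{t,0}-\bar\mu^t\|\lesssim\varepsilon+\frac\sigma{\sqrt{n_hm}}+\frac\kappa\varepsilon\Big(\operatorname{avg}\mathbb E|\mu_\perp^t|^2+\frac{\sigma^2J^3}{mT'}\Big).$$

### B.2 Proof of Theorem 1

**Cost.** We have $T'\ge2$, $J\ge1$ and $K/2\le mT\le K$. Level $k\ge1$ runs with probability $2^{-k}/J$. The expected cost of a step is therefore

$$m+R+\sum_{k=1}^J\frac{2^km+R}{J2^k}\le4m.$$

**Consensus.** Since $q\le e^{-\sqrt\gamma/4}$, we have $\beta^2\le384\gamma^{-3/2}(\delta/(nK))^{C_0/4}$. For any prescribed $c_0\in(0,1/10]$, a large enough $C_0$ gives

$$\beta\le c_0\delta/(nK)^2.\tag{8}$$

In particular, Lemma 4 applies.

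Define a reference sequence by $\omega^{t+1}=U(\omega^t,\bar c^{t,0})$, and let $\Delta_t^2=n_h^{-1}\sum_i\mathbb E\|\omega_i^t-\omega^t\|^2$. By Appendix A,

$$\mathbb E|\mu_\perp^t|^2\lesssim\zeta^2+\Delta_t^2,\qquad\mathbb E\|\bar\mu^t-D(\omega^t)\|\lesssim\Delta_t.\tag{9}$$

We show by induction that $\Delta_t\le\varepsilon$. Suppose this holds before step $t$. Then each earlier level-0 call has $\mathbb EV\lesssim\zeta^2+\varepsilon^2+\sigma^2\lesssim K\varepsilon^2/\kappa$.

The map $U$ is nonexpansive in $\omega$ and $\eta$-Lipschitz in $c$. Also $\kappa/\alpha_0\le\varepsilon K$. Applying (5) and (7) to each level-0 instance gives

$$\Delta_t^2\le\eta^2K\sum_{t'<t}\mathbb E|c_\perp^{t',0}|^2\lesssim\beta^2K^4\varepsilon^2/\kappa\le c_0^2\varepsilon^2.$$

A small enough $c_0$ closes the induction.

**Estimation.** Let $e_t=\|\bar c^{t,0}-D(\omega^t)\|$. The choice of $m$ gives $\sigma^2/(n_hm)\le2m/K\le2\varepsilon^2$. Moreover, $J\lesssim\Lambda$ and $mT'\ge K/(2S)$. Lemma 4, (9) and the definition of $\varepsilon$ now yield

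$$\frac1T\sum_t\mathbb Ee_t\lesssim\varepsilon.\tag{10}$$

**Lower-level tracking.** Let $Y_t=\|y^t-y^\star(x^t)\|$ and $Z_t=\|z^t-z^\star(x^t)\|$. Gradient steps of size $\eta$ in $y$ and in $z$ contract by the factor $1-\eta\mu_g$. We also have $\|x^{t+1}-x^t\|\le\eta\varepsilon$ and $\|D_z(x^t,y^t,z^\star(x^t))\|\lesssim Y_t$. By Lemma 1,

$$Y_{t+1}\le(1-\eta\mu_g)Y_t+O(e_t+\varepsilon),\qquad Z_{t+1}\le(1-\eta\mu_g)Z_t+O(Y_t+e_t+\varepsilon).$$

Sum these inequalities, and use (10) and $1/T\le\varepsilon$. This gives $T^{-1}\sum_t\mathbb E(Y_t+Z_t)\lesssim\varepsilon$.

**Descent.** The hypergradient error $e'_t=\|\bar c_x^{t,0}-\nabla\Phi(x^t)\|$ is $O(e_t+Y_t+Z_t)$. Smoothness and (4) give

$$\Phi(x^{t+1})\le\Phi(x^t)-\eta\varepsilon\big(\|\nabla\Phi(x^t)\|-2e'_t-\varepsilon\big)+O(\varepsilon^2).$$

Hence $T^{-1}\sum_t\mathbb E\|\nabla\Phi(x^t)\|\lesssim1/(\varepsilon T)+\varepsilon\lesssim\varepsilon$. Since $\Delta_t\le\varepsilon$, it follows that $\mathcal E\lesssim\varepsilon^2$. Finally,

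$$\frac1T\le\frac{2m}K\lesssim\frac\sigma{\sqrt{n_hK}}+\frac RK,$$

which gives (3). ∎

### B.3 Proof of Supporting Lemmas

#### B.3.1 Proof of Lemma 2

For a vector $p$ indexed by the neighbors of $i$, write $[p]=\sum_jw_{ij}p_j$. All operations on such vectors are coordinatewise. Put $\theta^\star_j=\mathbf 1\{j\in\mathcal H\}$ and $A_j=\alpha^2\|h_j\|^2$, so that $\ell_j^2\le A_j$. Let

$$\mathrm{KL}(p\|p')=[p\log(p/p')-p+p']\ge0.$$

By the optimality conditions, $\theta$ is the KL projection of $\tilde\theta e^{-2A}$ onto the convex set $\{0\le p\le1,\ [1-p]\le\delta\}$. This set contains $\theta^\star$. The Pythagorean inequality for Bregman projections gives

$$\mathrm{KL}(\theta^\star\|\theta)\le\mathrm{KL}(\theta^\star\|\tilde\theta e^{-2A})-\mathrm{KL}(\theta\|\tilde\theta e^{-2A})\le\mathrm{KL}(\theta^\star\|\tilde\theta)+2[(\theta^\star-\theta)A].$$

For real $\ell$ we have $(1-\ell+\ell^2)(1+\ell+\ell^2)\ge1$, and so $-\log(1-\ell+\ell^2)\le\ell+\ell^2$. The state $\tilde\theta^+$ after feedback therefore satisfies

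$$\mathrm{KL}(\theta^\star\|\tilde\theta^+)\le\mathrm{KL}(\theta^\star\|\theta)+[(\theta^\star-\theta)\ell]+[(\theta^\star+\theta)A].$$

Combining the two bounds,

$$[(\theta-\theta^\star)\ell]+[(\theta+\theta^\star)A]\le\mathrm{KL}(\theta^\star\|\tilde\theta)-\mathrm{KL}(\theta^\star\|\tilde\theta^+)+4[\theta^\star A].$$

The first term on the left is $\alpha\langle u,\xi\rangle$. Since $[|\theta-\theta^\star|]\le2\delta$, Cauchy–Schwarz gives $\alpha^2\|\xi\|^2\le2\delta[(\theta+\theta^\star)A]$. Sum over the calls, use $\mathrm{KL}(\theta^\star\|\mathbf 1)\le\delta$, and divide by $\alpha$. ∎

#### B.3.2 Proof of Lemma 3

Let $\xi^r$ be the family of aggregation errors in round $r$. Then (2) reads $c^{r+1}=c^r+(\xi^r-\mathbf Lv^r)/a$. Define

$$b=\frac1a\sum_{r<R}\xi^r,\qquad\Gamma=\frac2{a^3}\sum_{r<R}q^{-r}|\xi^r|^2.$$

Averaging over agents gives $\bar c=\bar X+\bar b$. Cauchy–Schwarz and $1-q\ge a/2$ give $|b|^2\le\Gamma$.

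**Energy.** Set $v^{-1}=0$. Then $ac^r=v^r-q^2v^{r-1}$, and

$$v^{r+1}=(1+q^2-\mathbf L)v^r-q^2v^{r-1}+\xi^r.$$

It follows that

$$v^r=aP_r(\mathbf L)X+\sum_{r'<r}P_{r-1-r'}(\mathbf L)\xi^{r'},$$

where $P_{-1}=0$, $P_0=1$ and $P_{r+1}(\nu)=(1+q^2-\nu)P_r(\nu)-q^2P_{r-1}(\nu)$.

For $\nu\in[\gamma,2]$, define $\vartheta$ by $2q\cos\vartheta=1+q^2-\nu$. Since $(1-q)^2\le\gamma/4$ and $q^2\ge1/2$,

$$\sin^2\vartheta=\frac{(\nu-(1-q)^2)((1+q)^2-\nu)}{4q^2}\ge\frac{(3\nu/4)(4q^2/3)}{4q^2}=\frac\nu4.$$

Thus $\vartheta$ is real, and $P_r(\nu)=q^r\sin((r+1)\vartheta)/\sin\vartheta$ satisfies $\sqrt\nu\,|P_r(\nu)|\le2q^r$. With $E_r=|\mathbf L^{1/2}v^r|$, we obtain

$$E_r\le2aq^r\sqrt V+2\sum_{r'<r}q^{r-1-r'}|\xi^{r'}|.$$

Multiply by $q^{-r/2}$ and apply Young's convolution inequality. Since $1-\sqrt q\ge a/4$,

$$\sum_{r\le R}q^{-r}E_r^2\le\frac{8a^2V}{1-q}+\frac8{q(1-\sqrt q)^2}\cdot\frac{a^3\Gamma}2\le16aV+96a\Gamma.\tag{11}$$

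**Consensus.** We have $|v^r_\perp|\le E_r/(2a)$, and hence $|c_\perp|^2\le(E_R^2+E_{R-1}^2)/(2a^4)$. Together with (11), this proves (5).

**Regret.** Apply Lemma 2 to every rule $\mathrm{TS}_r$, sum over $r$, and average over honest agents. Use the identity

$$\frac1{n_h}\sum_{i,j\in\mathcal H}w_{ij}\|v_j^r-v_i^r\|^2=2E_r^2$$

and the bound (11). Dividing by $a$ and using $\kappa=\delta/a^2$ gives

$$\sum\Big(\langle u,b\rangle+\frac{\alpha\Gamma}{4\kappa}\Big)\le\frac{2\kappa}\alpha+128\alpha\sum V+768\alpha\sum\Gamma.$$

Since $768\le1/(8\kappa)$, this proves (6). To obtain (7), substitute $\langle u,b\rangle\ge-\sqrt\Gamma\ge-\alpha\Gamma/(16\kappa)-4\kappa/\alpha$ into (6), and use $2048\kappa\le1/4$. ∎

#### B.3.3 Proof of Lemma 4

Fix the position $s$ and suppress the index $t$. Let $X^k,c^k,b^k,V_k,\Gamma_k$ belong to the call at level $k$. Put $\chi_k=\|\bar X^k-\bar\mu\|$.

**Two consecutive levels.** Let $1\le k\le N$. In the norm $|\cdot|$, the family $d^k$ differs from the constant family $\psi(J(\bar c^{k-1}-\bar c^k)/\varepsilon)$ by at most $(J/\varepsilon)(|c_\perp^{k-1}|+|c_\perp^k|)$. By (4) and (5),

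$$\|\bar c^{k-1}-\bar c^k\|\le\langle d^k,b^{k-1}-b^k\rangle+\frac\varepsilon J+\chi_{k-1}+\chi_k+\frac{2\beta J}\varepsilon\sum_{j=k-1}^k(V_j+\Gamma_j).\tag{12}$$

The hypothesis on $\beta$ gives $2\beta J/\varepsilon\le\alpha_j\le\alpha_j/(16\kappa)$ for every level $j$.

**All levels.** The definition of the feedback gives the identity

$$\sum_{k=1}^NJ2^k\langle d^k,b^{k-1}-b^k\rangle=\sum_{k=0}^N3J2^k\langle u^k,b^k\rangle.$$

Multiply (12) by $J2^k$ and sum over $k$ and $t$. Then apply (6) to each $G_{s,k}$ with weight $3J2^k$. In the last term of (12), level $k$ receives total weight at most $3J2^k$. Its $\Gamma$ part is therefore absorbed by half of the $\Gamma$ term in (6). We keep the other half only at level $J$, and obtain

$$\begin{aligned}&\sum_t\Big(\sum_{k=1}^NJ2^k\|\bar c^{k-1}-\bar c^k\|+\mathbf 1\{N=J\}\,J2^J\,\frac{3\Gamma_J}{16\varepsilon}\Big)\\&\quad\le12\varepsilon T'+\sum_t\Big(387\sum_{k=0}^NJ2^k\alpha_kV_k+\sum_{k=1}^NJ2^k\Big(\frac\varepsilon J+\chi_{k-1}+\chi_k\Big)\Big).\end{aligned}\tag{13}$$

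Here we used $\sum_{k=0}^J3J2^k\cdot2\kappa/\alpha_k=6\varepsilon J(J+1)2^J\le12\varepsilon T'$.

**Expectations.** Write $\mathbb E_k$ for expectation given $N\ge k$. For $k\ge1$ and $Q\ge0$, we have $\mathbb E[\mathbf 1\{N\ge k\}J2^kQ]=\mathbb E_kQ$.

Coin $k$ is tossed after level $k-1$ has finished. Hence $\mathbb E_kQ=\mathbb E_{k-1}Q$ whenever $Q$ is determined by that time. Repeated use of the triangle inequality gives

$$\mathbb E\|\bar c^0-\bar\mu\|\le\sum_{k=1}^J\mathbb E_k\|\bar c^{k-1}-\bar c^k\|+\mathbb E_J\|\bar c^J-\bar\mu\|.$$

At the top level,

$$\|\bar c^J-\bar\mu\|\le\chi_J+\sqrt{\Gamma_J}\le\chi_J+\frac{3\Gamma_J}{16\varepsilon}+\frac{4\varepsilon}3.$$

It remains to bound $\mathbb E_J\chi_J$ and the expectation of the right side of (13). The samples are fresh, so

$$\mathbb E_k\chi_k\lesssim\frac\sigma{\sqrt{n_hm2^k}},\qquad\mathbb E_k\chi_{k-1}=\mathbb E_{k-1}\chi_{k-1},\qquad\mathbb E_kV_k\lesssim\mathbb E|\mu_\perp|^2+\frac{\sigma^2}{m2^k}.$$

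Per step, the $\chi$ terms total $O(\sigma/\sqrt{n_hm})$, and the terms $\varepsilon/J$ total $\varepsilon$. The $V$ terms total

$$387\Big(J\alpha_0\mathbb EV_0+\sum_{k=1}^J\alpha_k\mathbb E_kV_k\Big)\lesssim\frac\kappa\varepsilon\Big(\mathbb E|\mu_\perp|^2+\frac{J2^{-J}\sigma^2}m\Big).$$

By maximality of $J$, we have $2^{-J}\le8J^2/T'$. Dividing by $T'$ proves the lemma. ∎

## C Convergence Analysis: Proof of Theorem 2

### C.1 Proof Outline

Each link first commits to how much it may say on behalf of each agent. After that, a fixed large set of agents can broadcast reliably, and these agents elect a leader. We use the following result.

**Lemma 5** (Ajtai & Linial, 1993; Meka, 2017)**.** *For $n\ge2$ there is a function $F:\{0,1\}^n\to\{0,1\}$ with $\Pr[F=1]\in[0.4,0.6]$ and the following property. For each $Q\subseteq[n]$, a uniformly random assignment outside $Q$ leaves $F$ undetermined with probability $O(|Q|\log^2n/n)$.*

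### C.2 Proof of Theorem 2

**Registration.** Let $\tau=\lceil\gamma^{-1}\log(2n)\rceil$. Every entry of $W^\tau$ is then at least $1/n_h-\lambda^\tau\ge1/(2n)$. Agent $i$ starts with the $i$-th basis vector $p_i^0\in\mathbb R^n$. For $r<\tau$, it sends $p_i^r$ and computes

$$p_i^{r+1}=\Big(1-\sum_jw_{ij}\Big)p_i^r+\sum_jw_{ij}\,p_{j\to i}^r.\tag{14}$$

Here $p^r_{j\to i}$ is the message from $j$, replaced by the $j$-th basis vector if it is not a probability vector. The agent stores these messages. Registration takes at most $n\tau$ iterations.

Let $P=W-\operatorname{diag}(\sum_{j\in\mathcal B}w_{ij})$. Then $0\le P\le W$ entrywise, and the rows of $P^\tau$ sum to at least $1-\delta\tau$. For honest $i$ and $l$, define

$$\phi_{il}=p_i^\tau(l)-(P^\tau)_{il},\qquad\phi'_{il}=(W^\tau-P^\tau)_{il}.$$

Both are nonnegative, and each sums over $l\in\mathcal H$ to at most $\delta\tau$.

**Broadcast.** For agent $l$ to broadcast a bit $o$, the agents run (14) on scalars $h_i^r$, starting from $h_i^0=o\,\mathbf 1\{i=l\}$. Each received value is first projected onto $[0,p_{j\to i}^r(l)]$.

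Suppose $l$ is honest. By induction, $0\le h_i^r\le p_i^r(l)$, so honest messages are never altered. Byzantine contributions to both $h_i^r$ and $p_i^r(l)-h_i^r$ are nonnegative. Therefore

$$h_i^\tau\ge o\,(P^\tau)_{il},\qquad p_i^\tau(l)-h_i^\tau\ge(1-o)(P^\tau)_{il}.$$

Let $X_i=h_i^\tau/p_i^\tau(l)\in[0,1]$, with $0/0=0$. If $(P^\tau)_{il}\ge1/(4n)$, then $|X_i-o|\le4n\phi_{il}$. Otherwise $4n\phi'_{il}\ge1$. In both cases,

$$|X_i-o|\le4n(\phi_{il}+\phi'_{il}).$$

Call $l$ *good* if it is honest and the right side averages to at most $1/10$ over $i\in\mathcal H$. By Markov's inequality, at most $80n\delta\tau+\delta n\le81n\delta\tau$ agents are not good. The good set is fixed at the end of registration.

To finish the broadcast, the agents apply a fresh instance of $\mathrm{Gossip}(1)$ to $X$ and round the output to a bit. Since $V\le1/4$, (7) gives $\sqrt\Gamma<0.26$. By (5) and (8), every honest output is within $\sqrt n\,\beta\le0.1$ of $\bar c$. If $l$ is good, the total error is less than $0.1+0.26+0.1<1/2$. Thus every honest agent decodes $o$, under every attack. One broadcast takes $\tau+R$ iterations.

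**Election.** Every agent in turn broadcasts a fresh fair bit. Each honest agent then applies $F$ to the $n$ bits it has decoded.

Define the *ideal value* by giving the non-good agents independent fair bits. By Lemma 5, all honest agents obtain the ideal value, except with probability $O(\delta\tau\log^2n)$.

Repeat this $O(\log n)$ times. The ideal values are independent and identically distributed, with mean in $[0.4,0.6]$. Pair them, discard equal pairs, and keep the first bit of each remaining pair. Except with probability $n^{-10}$, this yields $\lceil\log_2n\rceil$ independent fair bits.

Read modulo $n$, these bits name the leader. Each index has probability at most $2/n$, so the leader fails to be good with probability $O(\delta\tau)$. The election *succeeds* if all honest agents name the same good leader. By a union bound, it fails with probability at most

$$n^{-10}+O(\delta\tau\log^3n)=n^{-10}+O(\delta\log^4n/\gamma).$$

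Including registration, it takes $O(n(\tau+R)\log n)=O(n\Lambda^2/\gamma)$ iterations.

**Optimization.** Condition on a successful election. The leader tosses each coin of Algorithm 1 when it is needed and broadcasts the result. This is a public coin, so Theorem 1 applies. A block needs at most two tosses in expectation, and each costs $\tau+R=O(Sm)$ iterations. The broadcasts therefore add $O(K)$ expected iterations. ∎

## D Proof of Theorem 3

**Network.** Place $M$ groups of $n/M$ agents on a cycle. Join all pairs of agents in consecutive groups with weight $M/(4n)$. The eigenvalues of $W$ are $\cos^2(\pi j/M)$ and possibly $1/2$, so $\gamma=\sin^2(\pi/M)$. A ball of radius $t\ge1$ contains at most $3tn/M$ agents.

**Instance.** We use the construction of Arjevani et al. (2023, Lemmas 2–3), rescaled. For every sufficiently small $\epsilon$, it provides a dimension $d\gtrsim\epsilon^{-2}$, a probability $p\lesssim\epsilon^2$, and a 1-smooth function $f:\mathbb R^d\to\mathbb R$ with the following properties.

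- We have $f(0)-\inf f\le1$, and $\|\nabla f(x)\|\ge2\epsilon$ whenever $x_d=0$.
- There is an unbiased gradient oracle with variance at most 1, each call of which is *successful* independently with probability $p$.
- At a point supported on the first $j$ coordinates, a sample is supported on the first $j+1$. It is supported on the first $j$ unless the call is successful.

Set $f_i(x,y)=f(x)$ and $g_i(x,y)=\|y\|^2/2$, and start at $y=0$.

**Counting chains.** Suppose an output has $x_d\ne0$ within $4K$ iterations. Tracing its support backward gives a chain of $d$ successful calls. Consecutive calls in the chain occur $t_j\ge1$ iterations apart, at agents within distance $t_j$.

For $\nu>0$, we have $\sum_{t\ge1}te^{-\nu t}\le\nu^{-2}$. Taking $\nu=(d-1)/(2K)$ gives

$$\sum_{t_1+\dots+t_{d-1}\le4K}\ \prod_jt_j\le e^{4K\nu}\nu^{-2(d-1)}=\Big(\frac{2eK}{d-1}\Big)^{2(d-1)}.$$

Put $A=npK^2/(M(d-1)^2)$. By a union bound and $K\ge M$, a chain exists with probability at most

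$$4Knp\,(12e^2A)^{d-1}\le4A(d-1)^2(12e^2A)^{d-1}.$$

Choose $\epsilon^6=c_1M/(nK^2)$. Then $A\lesssim c_1$, so this probability is at most $1/4$ for a small absolute constant $c_1$.

By Markov's inequality, the algorithm stops within $4K$ iterations with probability at least $3/4$. Hence $\mathbb E\|\nabla\Phi(\hat x)\|\ge\epsilon$. Since $M^2\asymp1/\gamma$,

$$\mathcal E\ge\epsilon^2\asymp\frac1{\sqrt{nK}}\Big(\frac n{\gamma K}\Big)^{1/6}.\qquad∎$$
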